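\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Bin}{\mathrm{Binomial}}
\newcommand{\pty}{\mathbf{par}}

\title{Solving Random Parity Games of Every Fixed Degree\\ in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to solve a random parity game with $n$ nodes and fixed out-degree $d$. Combes and Touati gave an $O(n^2)$ algorithm which succeeds with high probability when $d\ge 11$ and the game is unbiased, and they conjectured that the case $d=2$ is hard. We show that no degree threshold is needed, and that near-linear time suffices. For every $d\ge2$, every ownership bias and every priority distribution, we compute the winners of all nodes with an algorithm that never errs. With high probability its running time is $O(n\log n)$, except when $d=2$ and the owners are uniform, where it is $O(n\log^9 n)$. The first bound comes from counting the fixed points of the one-step predecessor map. The second comes from enclosing the game between two mean-payoff games with short weights, which we solve by pivoting.
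\end{abstract}

\section{Introduction and Contribution}

\subsection{Parity Games}

A parity game consists of a directed graph $\calG=(\calV,\calE)$ with $n$ nodes and no sinks, together with an owner $a(v)\in\{-1,+1\}$ and a priority $p(v)\in\mathbf N$ for each node $v$. A token travels along the edges forever, and the owner of its current node picks the next edge. Player $+1$ (``odd'') wins if the largest priority seen infinitely often is odd, and player $-1$ (``even'') wins if it is even. From each starting node $v$ one of the players, denoted by $b(v)$, has a winning strategy, which can be taken memoryless \cite{Zielonka}. To solve the game is to compute $b(v)$ for every $v$.

\subsection{Worst Case vs Average Complexity}

The worst case bounds for this problem are far from linear, so it is natural to ask about typical instances. Combes and Touati \cite{CT} considered a uniformly random graph of out-degree $d$, with uniform owners and with i.i.d.\ priorities that are odd with probability $1/2$. Their {\tt SWCP} algorithm finds the winning cycles that a player controls alone and propagates these wins backwards, in time $O(n^2)$ for fixed $d$.

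Their main theorem states that {\tt SWCP} succeeds with high probability if $d(\frac34+\frac1{4d})^{d-1}\le1$, which for $d\ge2$ means $d\ge11$. The proof bounds the probability of failure at one given starting node. They left biased games open. They also conjectured that degree $2$ is hard, because there the cycles used by {\tt SWCP} cover a vanishing fraction of the nodes.

\subsection{Our Contribution}

We improve the main theorem of \cite{CT} in four ways.

(i) We remove the degree threshold. Every fixed degree is covered, including $d=2$.

(ii) We lower the running time from $O(n^2)$ to $O(n\log n)$, or to $O(n\log^9n)$ when $d=2$ and the owners are uniform. Since the output has size $n$, this is optimal up to logarithmic factors.

(iii) We remove both balance conditions. The owners may be biased and the priorities may follow any fixed distribution.

(iv) We solve all nodes simultaneously, and the answer is always correct. Only the running time is random.

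\section{Related Work}

\subsection{Worst Case Complexity of Parity Games}

Calude et al.\ \cite{Calude} gave a quasi-polynomial algorithm. Polynomial algorithms were announced in 2026, in work of OpenAI and of Hajiaghayi and Mittal. Comin \cite{Comin} describes these results and derives the explicit bound $O(|\calE|+n^{41})$. They contradict the conjecture of \cite{CT} in its literal form, and the question that remains for random games is the exponent. We do not use them.

\subsection{Random Games and Average Case Complexity}

The closest work to ours is \cite{CT}. Discounted and mean-payoff games with randomly perturbed payoffs can be solved in polynomial time \cite{LS24,LS26,ACL}. Bahmani et al.\ \cite{Bahmani} draw the owners at random on a fixed graph and study the complexity of computing the winning probability. Holroyd and Martin \cite{HM} relate games on random trees to the fixed points of a one-dimensional map, and a similar map appears in our analysis. We know of no earlier near-linear bound in the model of \cite{CT} for any $d\ge2$.

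\subsection{Origin of the Techniques}

Our first algorithm starts from the self-winning cycles of \cite{CT} and continues with the outer loop of Zielonka's algorithm \cite{Zielonka}.

Our second algorithm uses the usual encoding of priorities by weights \cite{Jurdzinski}. It treats one node at a time, as the Cottle--Dantzig method does for discounted games \cite{FJS}. Its analysis rests on the observation that a pair of strategies is optimal for only one choice of owners. This is the argument behind the sign-invariant analysis of the simplex method, due to Adler and to Haimovich (see \cite{AKS}), and it is closely related to the bijectivity of outmaps in unique sink orientations \cite{SW}. We combine it with backwards analysis \cite{Seidel}, with random weights to break ties \cite{MVV}, and with local counters in the style of distributed monitoring \cite{CMY}. The main additional ingredients are a two-sided rounding of the priorities and a way to find each pivot in polylogarithmic amortized time on a random graph.

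\section{Main Result}

\subsection{Assumptions and Notation}

\begin{assumption}\label{ass}
Fix $d\ge2$, positive numbers $q_{+1},q_{-1}$ with sum $1$, and a distribution $\calP$ on $\mathbf N$. Each node has $d$ edges with uniformly random heads, is owned by player $i$ with probability $q_i$, and has a priority with law $\calP$. All these choices are independent.
\end{assumption}

We call the parameters \emph{neutral} if $d=2$ and $q_{+1}=1/2$. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$. A uniform graph of out-degree $d$ without parallel edges, with or without loops, is obtained from ours by conditioning on an event whose probability is bounded away from $0$. Hence everything that holds w.h.p.\ under Assumption~\ref{ass} holds w.h.p.\ in the model of \cite{CT}.

The parity $\pty(v)$ of a node is $+1$ if $p(v)$ is odd and $-1$ otherwise. Cycles are simple, logarithms are natural unless a base is shown, and $n$ is large. Time is measured on a RAM with $O(\log n)$-bit words, where comparing two priorities or reading a parity takes one step.

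\subsection{Main Theorem}

\begin{theorem}\label{th:main}
The algorithms {\tt CORE} and {\tt SLIDE} described below always output $b(v)$ for all $v\in\calV$. Under Assumption~\ref{ass}:
\begin{enumerate}
\item[(a)] if the parameters are not neutral, {\tt CORE} runs in time $O(n\log n)$ w.h.p.;
\item[(b)] if they are neutral, {\tt SLIDE} with parameter $\varepsilon\in[1/n,1]$ runs in time $O(\varepsilon^{-3}n\log^8n)$ with probability $1-O(\varepsilon)$. For $\varepsilon=(\log n)^{-1/3}$ it runs in time $O(n\log^9n)$ w.h.p.
\end{enumerate}
Part (b) holds for arbitrary priorities, provided that they are independent of the edges and of the owners.
\end{theorem}

{\tt CORE} is deterministic, and the constant in (a) may depend on $d$, $q_{+1}$ and $\calP$. {\tt SLIDE} is randomized, and the constants in (b) are absolute. We omit $d=1$, where there are no choices and one traversal of the graph solves the game. The rest of this section describes the algorithms and proves that their output is correct. Section~\ref{sec:analysis} bounds their running times.

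\subsection{Stable Sets and Cores}

For $S\subseteq\calV$, let $\Pre_i(S)$ consist of the nodes of player $i$ with some successor in $S$ and the nodes of player $-i$ with all successors in $S$. The \emph{$i$-attractor} of $S$ is the least superset $S'$ of $S$ with $\Pre_i(S')\subseteq S'$. It can be computed in linear time. We call $S$ \emph{$i$-stable} if $\Pre_i(S)=S$. The complement of an $i$-stable set is $(-i)$-stable, and if $S\subseteq\Pre_i(S)$ then the $i$-attractor of $S$ is $i$-stable. A \emph{subgame} is a set of nodes each of which has a successor in the set.

\begin{fact}[\cite{Zielonka}]\label{f:ziel}
(a) If, for both players $i$, the set $W_i$ is $i$-stable and won by $i$, then the remaining nodes form a subgame whose winners are those of the whole game.

(b) Let $U$ be a subgame, and let $Y\subseteq U$ consist of nodes whose priorities exceed those of all nodes of parity $i$. Let $R$ be the complement in $U$ of the $(-i)$-attractor of $Y$ within $U$. Then $R$ is a subgame and the nodes won by $i$ in $R$ are won by $i$ in $U$. If there are none, then $-i$ wins all of $U$.
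\end{fact}

\begin{fact}[\cite{Calude}]\label{f:qp}
A parity game with $N\ge2$ nodes can be solved in time $2^{O(\log^2N)}$.
\end{fact}

\begin{definition}
The \emph{core} of a subgame $R$ is the set of nodes that can be reached within $R$ from a cycle of $R$. A \emph{fork} of $R$ is a node of the core with at least two edges into $R$.
\end{definition}

\begin{proposition}\label{p:core}
The forks of a subgame can be found in time $O(n)$. If there are at most $\log^4n$ of them, the subgame can be solved in time $O(n)$.
\end{proposition}

\begin{proof}
Repeatedly deleting nodes without a predecessor leaves the core, which the token cannot leave. In the core, each edge out of a fork starts a forced path, which ends at a fork or in a cycle without forks. In the first case replace the interior of the path by one node with its largest priority. In the second case replace it by a loop with the largest priority of the cycle. With $k$ forks this gives an equivalent game on at most $(d+1)k$ nodes, to which we apply Fact~\ref{f:qp}. For $k\le\log^4n$ this takes time $o(n)$. The other nodes of the core inherit the winner at the end of their forced path. The deleted nodes induce an acyclic graph and are solved by backwards induction.
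\end{proof}

The procedure in this proof is correct for any number of forks.

\subsection{The {\tt CORE} Algorithm}

{\bf Initialization.} For each player $i$, let $p_i$ be the $\lceil\sqrt n\rceil$-th largest priority, counted with multiplicity, among the nodes with $a(v)=\pty(v)=i$. (If there are too few such nodes, set $W_i=\emptyset$.) Let $H_i$ be the graph induced by the nodes of player $i$, after removing those of parity $-i$ with priority above $p_i$. Take the strong components of $H_i$ that contain a cycle and a node of priority at least $p_i$. Let $W_i$ be the $i$-attractor of their union.

\medskip\noindent
{\bf Rounds.} Let $-i$ be the parity of the largest priority in the game. Let $Z$ be the set of nodes whose priority is at most that of some node of parity $i$. Repeat the following.
\begin{enumerate}
\item Put $U=\calV\setminus(W_{+1}\cup W_{-1})$. If $U$ has at most $\log^4n$ forks, solve it by Proposition~\ref{p:core} and stop.
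\item Form the subgame $R$ of Fact~\ref{f:ziel}(b) with $Y=U\setminus Z$, and solve it by the procedure of Proposition~\ref{p:core}.
\item If $i$ wins no node of $R$, give $U$ to player $-i$ and stop. Otherwise add the nodes she wins to $W_i$, and replace $W_i$ by its $i$-attractor.
\end{enumerate}

In each component selected at the start, the largest priority has the parity of the owner, who wins by touring the component. So each $W_i$ starts out $i$-stable and won by $i$. The rounds preserve this, and the output is correct by Fact~\ref{f:ziel}.

In $U$, no node of player $i$ has a successor in $W_i$, and no node of player $-i$ has one in $W_{-i}$. Since $W_{-i}$ is $(-i)$-stable, the subgame of step 2 therefore satisfies
\begin{equation}\label{eq:R}
R=\big(Z\cap\Pre_i(R\cup W_i)\big)\setminus W_i .
\end{equation}

\subsection{Rounded Priorities and Certificates}\label{s:round}

For the rest of this section $d=2$. Put $\alpha=\lceil\varepsilon^{-1}\log n\rceil$. Rank the nodes by decreasing priority, breaking ties by name, and cut the ranking into consecutive \emph{groups}. When $m$ nodes have been placed, the next group takes $\max(1,\lfloor m/\alpha\rfloor)$ nodes, or all that remain. There are $O(\alpha\log n)$ groups.

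For each player $i$ we define weights $w_i$ that round the priorities in her favour. Split each group into two possibly empty \emph{classes}: first its nodes of parity $i$, then the others. Number the classes $1,\dots,c$ in order, so that $c=O(\varepsilon^{-1}\log^2n)$. Let $M=n^{10}$ and $B_\ell=n^{12(c-\ell)}$ for $0\le\ell\le c$. Draw independent \emph{multipliers} $\rho(v)$ uniformly from $\{1,\dots,M\}$ and set
\[
w_i(v)=\pty(v)\,\rho(v)\,B_\ell\qquad\text{for $v$ of class $\ell$.}
\]
Then
\begin{equation}\label{eq:tail}
\sum_{v\text{ of class}>\ell}|w_i(v)|\le B_\ell/n\qquad(0\le\ell\le c).
\end{equation}
So the weight of a cycle is never zero, and its sign is the parity of the first class that the cycle meets. In particular, if a cycle has sign $i$ under $w_{-i}$, then all its nodes in the first group it meets have parity $i$, and its largest priority has parity $i$.

Let $w$ be either weight function. A \emph{profile} is a map $\sigma$ that selects a successor of every node. Given a profile and \emph{potentials} $x:\calV\to\mathbb R$, the \emph{residual} of $v$ is $r(v)=w(v)+x(\sigma(v))-x(v)$. We say that $\sigma$ is \emph{greedy} if, for each $v$, the node $\sigma(v)$ maximizes $a(v)x(\cdot)$ among the successors of $v$.

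\begin{definition}
A \emph{certificate} for $w$ is a pair $(\sigma,x)$ in which $\sigma$ is greedy, and $|x(v)|\ge B_0$ and $r(v)x(v)\ge0$ for all $v$.
\end{definition}

\begin{proposition}\label{p:cert}
Given a certificate, player $i$ keeps the token in $\{v:i\,x(v)>0\}$ by following $\sigma$, and every cycle she then allows has sign $i$. If certificates for $w_{+1}$ and $w_{-1}$ have the same sign vector, this vector is $b$.
\end{proposition}

\begin{proof}
By symmetry take $i=+1$. If $x(v)>0$, every allowed move $v\to v'$ satisfies $x(v')\ge x(\sigma(v))\ge x(v)-w(v)>0$. Summing along a cycle shows that its weight is nonnegative, hence positive. For the second claim, player $i$ follows the profile of the certificate for $w_{-i}$. The largest priority on every cycle she allows then has parity $i$.
\end{proof}

\subsection{The {\tt SLIDE} Algorithm and its Implementation}\label{s:slide}

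{\tt SLIDE} runs the procedure below on $w_{+1}$ and on $w_{-1}$, for at most $C\varepsilon^{-3}n\log^8n$ time, where $C$ is a large constant. It then checks whether it has obtained two certificates with the same sign vector. If so it outputs this vector, and otherwise it falls back on Fact~\ref{f:qp}. By Proposition~\ref{p:cert} the output is correct, whatever happens inside the procedure.

\medskip\noindent
{\bf Sliding.} List the nodes in a uniformly random order $s_1,\dots,s_n$, and call $m$ the \emph{index} of $s_m$. We maintain a profile, potentials and a set of \emph{roots}, with $r(v)=0$ at every non-root. As no cycle has weight zero, the arcs $v\to\sigma(v)$ out of non-roots form a forest. Initially every node is a root, $x(s_m)=mB_0$, and $\sigma$ is greedy.

The procedure has \emph{stages} $k=n,n-1,\dots,1$. In stage $k$ we write $s=s_k$, and $T$ for the current tree of $s$. A node is \emph{branching} if its two successors are distinct. Its \emph{slack} is the absolute difference of their potentials. It is \emph{cut} if exactly one of them lies in $T$.

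Let $\delta$ be the sign of $r(s)$ at the start of the stage. A \emph{step} moves all potentials of $T$ in direction $\delta$ until one of the following events occurs. If several occur at once, the first in the list applies.
\begin{enumerate}
\item[(E1)] $r(s)=0$. Then $s$ ceases to be a root and the stage ends.
\item[(E2)] $x(s)=\delta(n+k)B_0$. Then $s$ and its tree are called \emph{parked}, and the stage ends.
\item[(E3)] The slack of a cut node falls to $0$. Then each cut node of slack $0$ \emph{switches} to its other successor, and a new step begins.
\end{enumerate}
The distance moved is the \emph{length} $\Delta$ of the step. At the start of a stage the roots sit at distinct multiples of $B_0$. So $r(s)$ is either the weight of a cycle or, by \eqref{eq:tail}, far from $0$, and $\delta$ is well defined.

\medskip\noindent
{\bf Finding the next event.} Scanning all cut nodes at each step would be too slow. Instead, each branching node has a \emph{level} and two \emph{counters} of that level, one attached to each successor. To \emph{refresh} a node with slack $g$ is to set its level to $\lfloor\log_2\max(g,1)\rfloor$ and its counters to $0$. All branching nodes are refreshed at the start. There are $J=O(c\log n)$ possible levels.

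Call level $j$ \emph{high} if $2^{j+3}>B_0$, and then put $\ell(j)=0$. Otherwise define $\ell=\ell(j)$ by
\begin{equation}\label{eq:band}
B_{\ell+1}<2^{j+3}\le B_\ell .
\end{equation}
The \emph{$\ell$-blocks} are the components of the forest after deleting the arcs out of nodes of class at most $\ell$. Thus $0$-blocks are trees and $c$-blocks are single nodes. A step is carried out as follows.
\begin{enumerate}
\item For each level $j$ select a set $\calA_j$ of \emph{active} counters. If $j$ is high, or if this is the first step of the stage, take all counters of level $j$ attached in $T$. Otherwise let $y,z$ be the successors of a node that has just switched. Take the counters of level $j$ attached in the $\ell(j)$-block of $y$, or those attached in the $\ell(j)$-block of $z$, whichever are fewer.
\item Set $\Delta$ to the distance to (E1) or (E2) under the current profile. For $j=0,1,\dots$, as long as $2^{j-1}<\Delta$, list $\calA_j$. Whenever a listed counter belongs to a cut node whose slack is decreasing and is less than $\Delta$, set $\Delta$ to this slack.
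\item Add $\delta\Delta$ to the potentials of $T$ and add $\Delta$ to all active counters. Refresh every node that has a counter of value at least $2^{j-2}$, where $j$ is its level. Then carry out the event.
\end{enumerate}

We store the forest with its potentials in Euler tour trees \cite{HK,Tarjan}. For each level $j$ we store the $\ell(j)$-blocks in the same way, with the counters of level $j$ as leaves. This structure can link and cut, test whether two nodes share a tree, and read or write a stored number. It can also add a constant to the numbers in a tree, count them, find the largest, and list them at one operation each. Every operation takes $O(\log n)$ additions and comparisons. Our numbers have $O(c\log n)$ bits, so an operation takes time $O(c\log n)$. In the first step of a stage we simply walk through $T$ and treat its counters one by one.

\section{Analysis}\label{sec:analysis}

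Subsection~\ref{s:prel} recalls three standard facts. Subsections~\ref{s:stable} and~\ref{s:forks} treat non-neutral parameters. For neutral parameters, Subsection~\ref{s:sandwich} shows that the two roundings usually agree, Subsection~\ref{s:path} studies the sliding path, and Subsection~\ref{s:cost} bounds its cost. Subsection~\ref{s:together} proves Theorem~\ref{th:main}.

\subsection{Preliminary Results}\label{s:prel}

\begin{fact}[Chernoff bound]\label{f:chernoff}
A binomial variable with mean $\lambda$ takes the value $m\ge1$ with probability at most $\exp\big(-(m-\lambda)^2/(2\max(m,\lambda))\big)$.
\end{fact}

\begin{fact}[{\cite[Theorem 1]{Penrose}}]\label{f:giant}
Give $N$ nodes i.i.d.\ out-degrees with a fixed law of mean greater than $1$, and give the edges independent uniform heads. As $N\to\infty$, the fraction of nodes in the largest strong component tends in probability to a positive constant, and the fraction in the second largest tends to $0$.
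\end{fact}

\begin{fact}[\cite{EM,ZP}]\label{f:mp}
Given real node weights $w$, let $\nu_w(v)$ be the value at $v$ of the mean-payoff game, in which player $+1$ maximizes and player $-1$ minimizes the long-run average weight. Then $\nu_w(v)$ is the average weight of a cycle and is continuous in $w$. Moreover $\nu_w$ is the limit, as $\gamma\uparrow1$, of the unique solution of
\begin{equation}\label{eq:disc}
y(v)=(1-\gamma)w(v)+\gamma\,a(v)\max_{(v,v')\in\calE}a(v)y(v')\qquad(v\in\calV).
\end{equation}
\end{fact}

By Proposition~\ref{p:cert}, the potentials of a certificate for $w$ have the signs of $\nu_w$.

\subsection{Counting Stable Sets}\label{s:stable}

For a fixed set $S$ of size $tn$, the events $v\in\Pre_i(S)$ are independent and have probability
\[
f_i(t)=q_i\big(1-(1-t)^d\big)+q_{-i}t^d=t+t(1-t)h_i(t),
\qquad h_i(t)=\sum_{m=0}^{d-2}\big(q_i(1-t)^m-q_{-i}t^m\big).
\]
We have $h_i(0)=dq_i-1$ and $h_i(1)=1-dq_{-i}$. The function $h_i$ is constant if $d=2$, and $h_i'\le-1$ if $d\ge3$. So $f_i$ is the identity exactly for neutral parameters, which is why that case needs its own algorithm.

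\begin{proposition}\label{p:stable}
(a) If $dq_i>1$, there are $C,\eta>0$ such that w.h.p.\ no $i$-stable set has size between $C\log n$ and $\eta n$.

(b) Suppose that $dq_i>1$ for both players, and let $\eta>0$. Then w.h.p.\ any disjoint $(+1)$-stable and $(-1)$-stable sets, each of size at least $\eta n$, cover all but $O(\log n)$ nodes.
\end{proposition}

\begin{proof}
With $f=f_i(m/n)$, the expected number of $i$-stable sets of size $m$ is
\begin{equation}\label{eq:first}
\binom nm f^m(1-f)^{n-m}=\PP\big(\Bin(n,f)=m\big).
\end{equation}
(a) For small $\eta$ we have $f_i(t)\ge(1+\eta)t$ on $[0,\eta]$. By Fact~\ref{f:chernoff}, \eqref{eq:first} is then $e^{-\Omega(m)}$ for $m\le\eta n$. Sum over $m\ge C\log n$.

(b) Here $d\ge3$, and $h_{+1}$ has a unique zero $t^*\in(0,1)$, at which $f_{+1}'<1$. Choose an open interval $I$ around $t^*$ on which $f'_{+1}\le\kappa<1$. The first set and the complement of the second are nested $(+1)$-stable sets, with sizes $m\le m'$ in $[\eta n,(1-\eta)n]$. By \eqref{eq:first} and Fact~\ref{f:chernoff}, w.h.p.\ every $(+1)$-stable set with size in this range has density in $I$.

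The expected number of nested stable pairs of sizes $m,m'$ is, as in \eqref{eq:first}, a multinomial probability. It is at most
\[
\PP\Big(\Bin\big(n,f_{+1}(m'/n)-f_{+1}(m/n)\big)=m'-m\Big).
\]
For densities in $I$ the mean is at most $\kappa(m'-m)$, so this is $e^{-\Omega(m'-m)}$. Sum over the at most $n^2$ pairs with $m'-m\ge C\log n$, for a large constant $C$.
\end{proof}

Let $\pi_i$ be the probability that a sample from $\calP$ exceeds every number of parity $i$ in the support of $\calP$. At most one of $\pi_{+1},\pi_{-1}$ is positive.

\begin{proposition}\label{p:start}
If $dq_i(1-\pi_i)>1$, then w.h.p.\ the initialization of {\tt CORE} gives $|W_i|=\Omega(n)$.
\end{proposition}

\begin{proof}
If the support has a largest number of parity $i$, then w.h.p.\ $p_i$ equals this number. Otherwise $\pi_i=0$ and $p_i\to\infty$ in probability. In both cases $|H_i|/n\to q_i(1-\pi_i)$ in probability.

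Fix $\kappa$ with $1/d<\kappa<q_i(1-\pi_i)$, and condition on owners and priorities for which $|H_i|\ge\kappa n$. Keep each edge of $H_i$ independently with probability $\kappa n/|H_i|$. The out-degrees are now i.i.d.\ $\Bin(d,\kappa)$ and the heads are uniform. By Fact~\ref{f:giant} there is w.h.p.\ a unique strong component of linear size. Given its size it is a uniform subset of $H_i$, so w.h.p.\ it contains one of the at least $\sqrt n$ nodes of priority at least $p_i$. It is then contained in $W_i$.
\end{proof}

\subsection{Counting Forks}\label{s:forks}

\begin{proposition}\label{p:forks}
Assume that the parameters are not neutral, and fix $C,\eta>0$. Let $Z$ be the set of nodes whose priority lies in a fixed set of $\calP$-mass $\zeta$, where $\zeta dq_i\le1$. Then w.h.p.\ the following holds for all $R,W\subseteq\calV$. If $|W|\le C\log n$, $|R\cup W|\le(1-\eta)n$ and
\begin{equation}\label{eq:RW}
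R=\big(Z\cap\Pre_i(R\cup W)\big)\setminus W,
\end{equation}
then every subgame contained in $R$ has at most $\log^4n$ forks.
\end{proposition}

\begin{proof}
Core and forks make sense for any set of nodes, and they grow with the set. So it suffices to count the forks of $R$.

We first check that for some $\kappa>0$,
\begin{equation}\label{eq:quad}
\zeta f_i(t)\le t-\kappa t^2\qquad(0\le t\le1-\eta).
\end{equation}
If $h_i(0)>0$, then $f_i(t)\le t+t(1-t)h_i(0)=dq_it-h_i(0)t^2$, and we use $\zeta\le1/(dq_i)$. If $h_i(0)\le0$, then $h_i(t)\le-\kappa't$ for some $\kappa'>0$, because the parameters are not neutral. Hence $f_i(t)\le t-\eta\kappa't^2$.

There are $e^{O(\log^2n)}$ choices for $W$ and $m=|R|$. Fix one, and put $t=(m+|W|)/n\le1-\eta$. The expected number of sets $R$ of size $m$ that satisfy \eqref{eq:RW} is
\begin{equation}\label{eq:count}
\PP\big(\Bin(n-|W|,\zeta f_i(t))=m\big)\le1 .
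\end{equation}

{\bf Large sets.} Let $m\ge n^{2/3}\log n$. By \eqref{eq:quad} the mean in \eqref{eq:count} is at most $m-\kappa m^2/(2n)$. So \eqref{eq:count} is $e^{-\Omega(m^3/n^2)}=e^{-\Omega(\log^3n)}$, which survives the union bound.

{\bf Small sets.} Let $m<n^{2/3}\log n$. Fix $R$ and condition on \eqref{eq:RW}. By \eqref{eq:count} it suffices to show that $R$ has more than $\log^4n$ forks with conditional probability $e^{-\Omega(\log^4n)}$.

Call an edge \emph{inner} if its head lies in $R\cup W$. The conditioning acts on each node separately, and it involves the edges only through which of them are inner. So the nodes remain independent, and the heads of the inner edges are independent and uniform in $R\cup W$. Each node of $R$ has an inner edge. It has two or more with probability at most $\binom d2t^2/f_i(t)\le\beta$, where $\beta=d^2t/q_i$.

Suppose that the core is a set $Q$ of size $u$, in which exactly $k>\log^4n$ nodes have two or more inner edges. The nodes of $Q$ then have $u+g$ inner edges in total, with $g\le dk$ and $u+g\le du$. These edges all end in $Q\cup W$, and they hit every node of $Q$. Since $|W|\le k\le u$, the probability that their heads do so is at most
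\[
\binom{u+g}{g}\frac{u!}{m^u}\Big(\frac{2u}m\Big)^g
\le\frac{u!}{m^u}\,\frac{(2du^2/m)^g}{g!}
\le\frac{u!}{m^u}\,(16d)^{dk}e^{u^2/(8m)} .
\]
Here we used $\xi^g/g!\le(16d)^ge^{\xi/(16d)}$. A given $Q$ has exactly $k$ nodes with several inner edges with probability at most $(u\beta)^k/k!$. Also $\binom mu u!/m^u\le e^{-u^2/(4m)}$. With $K=2(16d)^d$, the probability that some such $Q$ exists is therefore at most
\[
2^{-k}\,\frac{(Ku\beta)^k}{k!}\,e^{-u^2/(8m)}
\le2^{-k}e^{Ku\beta-u^2/(8m)}\le2^{-k}e^{2K^2m\beta^2}.
\]
Since $m\beta^2=O(\log^3n)$, summing over $u$ and over $k>\log^4n$ gives the required bound.
\end{proof}

\subsection{The Two Roundings Agree}\label{s:sandwich}

In Subsections~\ref{s:sandwich}--\ref{s:cost} the parameters are neutral and the priorities are fixed. A \emph{uniform profile} selects one of the two edges of each node by a fair coin. On a graph with $n'$ branching nodes, it equals each profile with probability $\mu=2^{-n'}$. On the random graph, the $n$ selected heads and the $n$ unselected heads are independent and uniform in $\calV$.

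\begin{proposition}\label{p:sandwich}
The vectors $\nu_{w_{+1}}$ and $\nu_{w_{-1}}$ have the same signs with probability at least $1-\varepsilon$.
\end{proposition}

\begin{proof}
Fix the graph, any weights $w$ and $\gamma<1$. For a given vector $y$, the maximum and the minimum at a node are the values of $y$ at its two successors, in some order. So the number of ownerships for which $y$ solves \eqref{eq:disc} equals the number of ways to keep one edge per node so that $y$ solves \eqref{eq:disc} on the resulting graph. Solutions are unique, so the two multisets of $2^n$ solutions coincide. Letting $\gamma\uparrow1$, we see that $\nu_w$ has the same law under uniform owners as on the graph of a uniform profile $\sigma$. In particular
\begin{equation}\label{eq:zero}
\PP(\nu_w\text{ vanishes at some node})=\PP(\sigma\text{ has a cycle of weight }0).
\end{equation}

Now fix the multipliers too, and let $w^\tau=(1-\tau)w_{-1}+\tau w_{+1}$. The weight of a cycle vanishes for at most one $\tau\in[0,1]$, and only if the cycle has different signs under $w_{+1}$ and $w_{-1}$. Call such a cycle \emph{ambiguous}. If the two sign vectors differ, then by Fact~\ref{f:mp} the vector $\nu_{w^\tau}$ vanishes at some node for one of these finitely many $\tau$. Summing \eqref{eq:zero} over them bounds the probability of this by the expected number of ambiguous cycles of $\sigma$.

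We now average over the graph, so that $\sigma$ is a uniform map from $\calV$ to $\calV$. Its expected number of cycles of length $L$ is at most $1/L$, and all node sets of size $L$ contribute equally. The two highest ranked nodes of an ambiguous cycle lie in the same group. In a uniform set of size $L\ge2$ whose second node has rank $m$, the rank of the first is uniform on $\{1,\dots,m-1\}$. At most $(m-1)/\alpha$ of these ranks share a group with rank $m$. So the expected number of ambiguous cycles is at most $\sum_{L=2}^n1/(L\alpha)\le\varepsilon$.
\end{proof}

\subsection{The Sliding Path}\label{s:path}

Fix $w\in\{w_{+1},w_{-1}\}$. The \emph{state} of the procedure is the pair $(\sigma,k)$, and its \emph{position} is $\theta=x(s_k)$. The \emph{orbit} of $v$ is the sequence $v,\sigma(v),\sigma^2(v),\dots$. We first show that the state and the position determine all potentials, without reference to the owners.

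\begin{proposition}\label{p:forest}
In state $(\sigma,k)$, a node of index greater than $k$ is a root if and only if it has the least index on its orbit. Such a root $s_m$ has potential $\pm(n+m)B_0$, with the sign of the cycle in which its orbit ends. The tree $T$ consists of the nodes whose orbit first meets $\{s_1,\dots,s_k\}$ at $s_k$.
\end{proposition}

\begin{proof}
The roots of index greater than $k$ are the parked ones. By \eqref{eq:tail}, every potential is within $B_0/n$ of that of its root. When $s_m$ is parked in direction $\delta$ we have $\delta r(s_m)>0$, so $\delta x(\sigma(s_m))>(n+m-1/n)B_0$. Thus $\sigma(s_m)$ lies in a tree parked in the same direction, whose root has index at least $m$.

In later stages the potentials in $T$ have absolute value at most $(n+m-1+1/n)B_0$. So no later event creates or removes an arc of the forest or of $\sigma$ into one of these trees. These trees, the node $\sigma(s_m)$ and the residual $r(s_m)$ never change again.

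It follows that every root has the least index in its tree, so no non-root has the least index on its orbit. The orbit of a parked root $s_m$ passes through trees parked in direction $\delta$, whose roots have nondecreasing indices. Hence $s_m$ has the least index on it, and it avoids $s_1,\dots,s_k$. This gives the description of $T$. Finally, this orbit ends in a cycle with a single root. The residual of that root has sign $\delta$ and equals the weight of the cycle.
\end{proof}

We use this description to define the forest, the tree $T$, the blocks, and the potentials as functions of $\theta$, for every pair $(\sigma,k)$, visited or not. The forest does not depend on the multipliers.

Given $\sigma$ and the set $\{s_1,\dots,s_k\}$, the node $s_k$ is uniform in this set. Let $X$ be the number of edges of $\calG$ with head in $T$. For a fixed graph and a fixed pair $(\sigma,k)$, averaging over the order gives
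\begin{equation}\label{eq:back}
\PP(v\in T)\le1/k\quad\text{for all }v,\qquad\EE X\le2n/k .
\end{equation}

Let $P(v)$ be the indicator vector of the non-roots on the path from $v$ to its root. Then $x(v)$ is the potential of that root plus $\langle P(v),w\rangle$.

\begin{definition}
A state is \emph{regular} if the following holds for all nodes $y,y',z,z'$ and all $\ell$. If $\chi=P(y)-P(y')-P(z)+P(z')$ is nonzero at a node of class at most $\ell$, then $|\langle\chi,w\rangle|\ge B_\ell/2$.
\end{definition}

Let $\ell$ be the first class on which $\chi$ is nonzero. This class contributes to $\langle\chi,w\rangle$ a multiple of $B_\ell$, which is zero with probability at most $1/M$ over the multipliers. The later classes contribute at most $2B_\ell/n$ in absolute value. So for a fixed order and a fixed state,
\begin{equation}\label{eq:irr}
\PP(\text{the state is irregular})\le n^4/M .
\end{equation}

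\begin{proposition}\label{p:local}
Consider a regular state, any position, and $0\le\ell\le c$.

(a) If $y,y'$ are both in $T$ or both outside $T$, and $|x(y)-x(y')|<B_\ell/2$, then they lie in the same $\ell$-block.

(b) If $y,y'\in T$, $z,z'\notin T$ and $|x(y)-x(z)-x(y')+x(z')|<B_\ell/2$, then $y,y'$ lie in the same $\ell$-block, and so do $z,z'$.
\end{proposition}

\begin{proof}
We prove (b); part (a) is the same argument with one pair omitted. The roots outside $T$ sit at distinct multiples of $B_0$, and $|\langle\chi,w\rangle|\le2B_0/n$. So $z$ and $z'$ have the same root, and $|\langle\chi,w\rangle|<B_\ell/2$. By regularity $\chi$ vanishes on the classes up to $\ell$. The vectors $P(y)-P(y')$ and $P(z)-P(z')$ have disjoint supports, so both vanish there. Their supports are the tails of the arcs on the tree paths joining $y$ to $y'$ and $z$ to $z'$, so these arcs are not deleted.
\end{proof}

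The \emph{regular run} is the sliding process, stopped when it first enters an irregular state. In the next proposition the steps are those defined by (E1)--(E3). Proposition~\ref{p:impl} will show that the implementation finds them.

\begin{proposition}\label{p:run}
(a) In the regular run every step has positive integer length and keeps $\sigma$ greedy. At an event (E3) all switched nodes have the same successors $y\in T$ and $z\notin T$, and after the switch we still have $y\in T$ and $z\notin T$. If the run is not stopped, it ends with a certificate.

(b) Fix the graph, the order and the multipliers. For each state and each $\theta\in\mathbb Z+\frac12$, the regular run passes through position $\theta$ in this state with probability at most $\mu$.

(c) The run is stopped with probability $O(n^{-3})$.
\end{proposition}

\begin{proof}
(a) Apply Proposition~\ref{p:local} with $\ell=c$. Distinct nodes on the same side of $T$ have distinct potentials, and at most one pair $y\in T$, $z\notin T$ is tied at a time. At the start of a stage there is no tie at all, since the roots sit at distinct multiples of $B_0$.

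At (E3) the switched nodes are therefore those with successors $y$ and $z$. None of them is a non-root on the path from $y$ to $s$, because its arc would lead to $y$ and close a cycle in the forest. The same holds for the path from $z$ to its root. So both paths survive the switch. In the next step $x(y)-x(z)$ takes the sign opposite to the one it had before, and the new choices are greedy. If the new state is regular, no other pair is tied, so this step has positive length. Lengths are integers because all data are.

Each stage is thus finite. At the end all roots are parked. So $|x(v)|\ge B_0$ everywhere, the residual of each root has the sign of its potential, and the other residuals are zero.

(b) The state and $\theta$ determine the potentials. In a regular state they are pairwise distinct, since those in $T$ are not integers and the others are. Greediness then determines the owner of every branching node.

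(c) The initial state has no arcs and is regular. A step in state $(\sigma,k)$ ends at one of at most $n+3$ positions that do not depend on the owners: one for each cut node, one for (E1) and two for (E2). It passes through a half-integer next to its end. By (b), the regular run makes a step in this state with probability at most $2(n+3)\mu$, whatever the multipliers.

The next state is $(\sigma,k-1)$, or is obtained by switching all nodes that have the same two successors as some given node. These are at most $n+1$ candidates, and they do not depend on the multipliers. By \eqref{eq:irr}, summing over $\sigma$ and $k$, the run is stopped with probability at most $n\cdot2(n+3)(n+1)n^4/M=O(n^{-3})$.
\end{proof}

\subsection{The Cost of Sliding}\label{s:cost}

\begin{proposition}\label{p:impl}
At the start of each step of the regular run:

(a) a node of level $j$ has slack in $(2^{j-1},3\cdot2^j)$, unless it has just switched, in which case its slack and its level are $0$;

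(b) every cut node of level $j$ has a counter in $\calA_j$.

\noindent
The implementation finds the correct length $\Delta$ and all nodes to be switched. It lists $\calA_j$ only if $2^{j-1}<\Delta$.
\end{proposition}

\begin{proof}
We use induction on the steps. The slack of a node changes only in steps in which it is cut, and then by $\Delta$. By (b) for the earlier steps, the change since its last refresh is at most the sum of its two counters, which is less than $2^{j-1}$. This gives (a) for nodes refreshed at positive slack. A node refreshed at slack $0$ has level $0$, so its slack, an integer, is still $0$. By Proposition~\ref{p:run}(a) and its proof, it has just switched.

Part (b) is clear for high levels and for first steps. Otherwise $x(y)=x(z)$, and by (a) and \eqref{eq:band} a cut node of level $j$ has slack less than $B_{\ell(j)}/2$. By Proposition~\ref{p:local}(b), it has one successor in the block of $y$ and one in the block of $z$.

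By (a), a node whose slack falls to $0$ in a step of length $\Delta$ has a level $j$ with $2^{j-1}<\Delta$. So it is listed. The tentative length is then correct before any level with $2^{j-1}\ge\Delta$ is reached.
\end{proof}

\begin{proposition}\label{p:cost}
The regular run takes expected time $O(c^2n\log^4n)$.
\end{proposition}

\begin{proof}
{\bf Charging.} Charge $X$ to the first step of each stage, and charge
\[
\sum_j|\calA_j|\min(1,\Delta2^{-j})
\]
to every other step. For a first step this sum is at most $X$, and $|T|\le X+1$. Let $\Psi$ be the total charge and $S$ the number of switches. Each listed counter contributes more than $1/2$ to the sum. A counter that causes a refresh has contributed at least $1/4$ since it was last reset. There are at most $n+S$ steps, and each step or switch needs $O(J)$ further operations. So the run takes $O(\Psi+J(n+S))$ operations.

A given cut node switches out of a given state at only one position, hence with probability at most $2\mu$, by Proposition~\ref{p:run}(b). By \eqref{eq:back}, $\EE S\le\sum_k4n/k=O(n\log n)$. The first step of stage $k$ passes through $kB_0\pm\frac12$. So, in the same way, the first steps are charged $O(n\log n)$ in expectation.

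{\bf Reduction to a uniform profile.} Consider a later step and a level $j$. If $j$ is high, every counter in $\calA_j$ belongs to a cut node. Indeed its slack exceeds $B_0/16$, while the potentials in $T$ differ by at most $B_0/n$.

Otherwise let $\ell=\ell(j)$, and let $A\subseteq T$ and $A'\subseteq\calV\setminus T$ be the $\ell$-blocks of $y$ and $z$. Write $N_j(A)$ for the number of nodes with both successors in $A$ and with slack in $(2^{j-1},3\cdot2^j)$. This number does not depend on the position. By Propositions~\ref{p:local}(a) and~\ref{p:impl}(a), a counter of level $j$ attached in $A$ belongs to a cut node or to a node counted by $N_j(A)$, and likewise for $A'$. Hence
\[
|\calA_j|\le\#\{\text{cut nodes of level }j\}+2\min\big(N_j(A),N_j(A')\big).
\]

Spread the charge for level $j$ over the first $\min(\Delta,2^j)$ half-integer positions of the step, so that each receives $2^{-j}|\calA_j|$. At these positions the cut nodes of level $j$ have slack less than $2^{j+2}$, and $|x(y)-x(z)|<2^j$. In a fixed state, a cut node has slack less than $2^{j+2}$ at only $2^{j+3}$ half-integer positions. Let $\Theta_j(A,A')$ be the number of half-integer positions at which some node of $A$ and some node of $A'$ have potentials at distance less than $2^j$. By Proposition~\ref{p:run}(b), the expected charge for level $j$ in the later steps of stage $k$ is at most
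\begin{equation}\label{eq:charge}
\EE\Big[8X+2\sum_{A,A'}2^{-j}\,\Theta_j(A,A')\min\big(N_j(A),N_j(A')\big)\Big].
\end{equation}
Here $\sigma$ is a uniform profile, independent of the order and of the multipliers. The sum is over the $\ell$-blocks $A$ inside $T$ and $A'$ outside $T$, and it is absent for high levels.

{\bf Width of a block.} Let $D$ be the largest number of nodes of one class on a simple $\sigma$-path that avoids all earlier classes. Each group except the first, which is a single node, is no larger than the union of the groups before it. Reveal the orbit of a node $v$ outside the first group, one image at a time, until it repeats. Each new image is uniform, so it is at most as likely to fall in the class of $v$ as in an earlier group. Hence $\PP(D>m)\le n2^{-m}$, and $\EE D=O(\log n)$.

By \eqref{eq:tail}, the potentials within an $\ell$-block differ by at most $\Lambda=2(D+1)MB_{\ell+1}$. So $\Theta_j(A,A')\le2\Lambda+2^{j+1}$. If $N_j(A)>0$ then $2^{j-1}<\Lambda$. We may therefore replace $\Theta_j$ by $6\Lambda$ in \eqref{eq:charge}.

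{\bf Slacks inside a block.} Condition on the map $\sigma$ and on the order. This fixes $T$, $D$ and the blocks, and leaves the unselected heads and the multipliers independent and uniform. The expected number of nodes with both successors in $A$ is $|\sigma^{-1}(A)|\,|A|/n$.

Consider such a node, with distinct successors $v$ and $v'$. Suppose first that $P(v)-P(v')$ vanishes on class $\ell+1$. By \eqref{eq:tail} and \eqref{eq:band} the slack is at most $B_{\ell+1}/n<2^{j-1}$, so the node is not counted by $N_j(A)$. Otherwise some multiplier enters $x(v)-x(v')$ with coefficient $\pm B_{\ell+1}$. Given the other multipliers, at most $6\cdot2^j/B_{\ell+1}+1\le2^{j+4}/B_{\ell+1}$ of its $M$ values make the slack less than $3\cdot2^j$. Thus the conditional expectation of $N_j(A)$ is at most
\[
\frac{2^{j+4}}{MB_{\ell+1}}\cdot\frac{|\sigma^{-1}(A)|\,|A|}{n},
\]
and similarly for $A'$.

{\bf Summing over blocks.} The expectation of a minimum is at most the minimum of the expectations. A minimum is at most a geometric mean, so
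\[
\min\big(|\sigma^{-1}(A)||A|,\ |\sigma^{-1}(A')||A'|\big)\le\tfrac12\big(|\sigma^{-1}(A)||A'|+|\sigma^{-1}(A')||A|\big).
\]
Summed over $A$ and $A'$, the right side is at most $\frac n2(|\sigma^{-1}(T)|+|T|)$. The factors $2^j$ and $MB_{\ell+1}$ cancel, and the sum in \eqref{eq:charge} has conditional expectation
\[
O\big((D+1)(|\sigma^{-1}(T)|+|T|)\big).
\]
Now $D$ does not depend on the order. Averaging first over the order, by \eqref{eq:back}, and then over $\sigma$ shows that \eqref{eq:charge} is $O((n/k)\log n)$.

Summing over $j$ and $k$ gives $\EE\Psi=O(Jn\log^2n)$. So the expected number of operations is $O(cn\log^3n)$, and each takes time $O(c\log n)$.
\end{proof}

\subsection{Putting It Together}\label{s:together}

We have already seen that both algorithms are correct, so only the running times remain.

\medskip\noindent
{\bf Proof of Theorem~\ref{th:main}(a).} Call player $i$ \emph{supercritical} if $dq_i>1$. As the parameters are not neutral, at least one player is supercritical. Take $\eta>0$ small enough for Propositions~\ref{p:stable}(a) and~\ref{p:start}, and less than $\pi_i/2$ if some $\pi_i$ is positive. We use finitely many events that hold w.h.p., and we assume them all.

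We claim that {\tt CORE} stops at step 1 as soon as $|W_i|\ge\eta n$ for every supercritical player $i$. If both players are supercritical, then $|U|=O(\log n)$ by Proposition~\ref{p:stable}(b). If only player $-i$ is, then $U$ is contained in the $i$-stable set $\calV\setminus W_{-i}$, of size at most $(1-\eta)n$. Proposition~\ref{p:forks} then applies with $Z=\calV$ and $W=\emptyset$. This proves the claim.

By Proposition~\ref{p:start}, the condition of the claim holds after the initialization, unless some supercritical player $i$ has $dq_i(1-\pi_i)\le1$. In that case $\pi_i>0$ and $\pi_{-i}=0$, so only $W_i$ can be too small. W.h.p.\ the largest priority in the game has parity $-i$, and the largest number of parity $i$ in the support, if there is one, occurs as a priority. The rounds are then run for this player $i$. Their set $Z$ is that of Proposition~\ref{p:forks} with $\zeta=1-\pi_i$, and $|Z|\le(1-2\eta)n$.

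The set $W_i$ is always $i$-stable. By Proposition~\ref{p:stable}(a), either $|W_i|\ge\eta n$ and the algorithm stops, or $|W_i|\le C\log n$. In the second case, \eqref{eq:R} and Proposition~\ref{p:forks} show that $R$ has at most $\log^4n$ forks. So every round takes time $O(n)$, by Proposition~\ref{p:core}. Each round but the last enlarges $W_i$, so there are $O(\log n)$ rounds. The initialization takes time $O(n\log n)$. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{th:main}(b).} Condition on the priorities. Ranking the nodes, building the weights and checking the certificates take time $O(n\log n+cn+c^2)$. By Propositions~\ref{p:run} and~\ref{p:impl}, with probability $1-O(n^{-3})$ both runs stay regular and produce certificates. By Proposition~\ref{p:cost} and $c=O(\varepsilon^{-1}\log^2n)$, the regular runs take expected time $O(\varepsilon^{-2}n\log^8n)$. By Markov's inequality they exceed the time limit with probability $O(\varepsilon)$. By Proposition~\ref{p:sandwich} the two sign vectors differ with probability at most $\varepsilon$. So the fallback is used with probability $O(\varepsilon)$. \qed

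\section{Conclusion}

Random parity games of any fixed degree, with any ownership bias and any fixed priority distribution, can be solved completely in near-linear time with high probability. No choice of these parameters therefore yields asymptotically hard instances. The case singled out in \cite{CT}, degree $2$ with uniform owners, is special because the map $f_i$ is the identity there, but this costs at most logarithmic factors.

We have not tried to optimize the power of the logarithm, and we make no claim about the practical speed of {\tt SLIDE}. It remains open whether near-linear time can also be achieved in expectation, and whether Theorem~\ref{th:main}(a) extends to all priority distributions that vary with $n$.

\end{document}
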